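\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gain}{\mathrm{Gain}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{Adversarial Bandits in Small Memory:\\ Minimax Regret without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of the adversarial bandit problem with $K$ arms and $T$ rounds is of order $\sqrt{KT}$. The classical algorithms that attain this rate keep a statistic for every arm. We show that polylogarithmic memory suffices to attain it up to a universal constant, with no logarithmic factor in the regret. The result extends to any set of arms, finite or infinite, that the learner can access only by sampling. Against an oblivious adversary, our algorithm has expected regret $O(\sqrt{T/\delta})$ relative to the top $\delta$-quantile of arms, and it stores $O(\log^7 T)$ words. To our knowledge, this quantile bound is new even for learners with unlimited memory. The main tool is a branching process that searches for good arms at all time scales for the price of searching at one.
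\end{abstract}

\section{Introduction}

Imagine a service that runs a separate learner for each of its many users. Each learner repeatedly picks an item from a vast catalog and observes the response to that item alone. Tastes change in ways that are hard to model, so we would like a guarantee that holds for every sequence of rewards. The service, however, cannot keep a record for each pair of user and item. A learner must work with a handful of items at a time, and when it drops an item it loses whatever it had learned about it. An item that looks poor today may turn out to be the best one overall, so forgetting is risky. How much regret does it cost?

With unlimited memory, the minimax regret for $K$ arms and $T\geq K$ rounds is $\Theta(\sqrt{KT})$ \cite{auer,audibert}. Brukhim, Cesa-Bianchi and Ciliberto \cite{brukhim} ask whether regret $O(\sqrt{KT})$ is possible with memory polylogarithmic in $KT$. There is reason to expect that at least a logarithmic factor must be lost. The best arm may earn its advantage slowly or in short bursts. A learner with one statistic per arm detects both with the same samples, whereas a learner that rotates arms through a small memory seems to need a separate rotation for each time scale.

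This paper shows that nothing beyond a constant factor is lost. We give an algorithm that stores $O(\log^7T)$ words and has expected regret at most $C\sqrt{KT}$ against every oblivious adversary, where $C$ is universal. The algorithm meets new arms only by drawing them from a distribution $\mu$, and its guarantee is naturally stated in those terms. For any $\mu$ and any given $\delta$, regret relative to the top $\delta$-quantile of arms is at most $C\sqrt{T/\delta}$ (Theorem \ref{thm:main}). This is the minimax order. The search is carried out by a birth-and-death process with immigration. Each arm entering the process costs a constant amount of regret, and a good arm emerges from it at a rate proportional to its accumulated advantage, however that advantage is spread over time.

The study of memory in the experts problem was initiated by Srinivas et al.\ \cite{srinivas}. Following Peng and Zhang \cite{pengzhang}, Peng and Rubinstein \cite{pengrub} obtained regret $\tilde O(\sqrt{KT})$ in polylogarithmic memory under full feedback. They also showed that an adaptive adversary forces roughly $\sqrt K$ memory, so obliviousness is needed here. We use two of their ideas: asking when the best arm would be evicted had it been admitted at a given time, and letting only a random subset of candidates influence evictions. Under bandit feedback, Liau et al.\ \cite{liau} treat stochastic rewards in constant space, and Xu and Zhao \cite{xu} obtain sublinear adversarial regret in polynomially sublinear space. In polylogarithmic memory, Braverman et al.\ \cite{braverman} obtain regret $\tilde O(KT^{2/3})$, which they improve to $\tilde O(\sqrt{KT})$ when a second query is free or the best arm's rewards come in random order. Like them, we remove dependence between layers of an algorithm by allocating feedback nonadaptively. Brukhim et al.\ \cite{brukhim} obtain $\tilde O(K^{1/3}T^{2/3})$, and the problem is also taken up in very recent work of Xing et al.\ \cite[Appendix D]{xing}. We claim no priority for the rate $\sqrt{KT}$ up to logarithmic factors. Our contribution is the exact order, which to our knowledge is new, and its extension to quantiles. A separate literature considers problems in which a fraction $\delta$ of the arms are optimal \cite{zhu,deheide,ji}. There, subsampling gives regret $O(\sqrt{T\log(T)/\delta})$, and the logarithm was removed very recently for stochastic rewards \cite{multiple}. Our bound removes it for adversarial rewards as well.

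\section{Problem Formulation}

The arms form a measurable space $\A$ with a probability distribution $\mu$, from which the learner can draw samples. Before play begins, an adversary fixes measurable functions $r_1,\ldots,r_T:\A\to[0,1]$. In round $t$ the learner plays an arm $A_t$ and observes a reward $Y_t\in[0,1]$ whose conditional mean, given $A_t$ and the past, is $r_t(A_t)$. The usual adversarial problem is the case $Y_t=r_t(A_t)$, and the stochastic problem is the case in which $r_t$ does not depend on $t$. Our algorithms replace $Y_t$ by a Bernoulli variable with mean $Y_t$, so we assume from now on that rewards are binary.

For $\delta\in(0,1]$, define the quantile benchmark and the corresponding regret by
\[
R^*_\delta=\max\Big\{v:\ \mu\Big(a:\sum_{t=1}^T r_t(a)\geq v\Big)\geq\delta\Big\},
\qquad
\Reg_\delta=R^*_\delta-\E\sum_{t=1}^T Y_t .
\]
When $\mu$ is uniform on $K$ arms, $\Reg_{1/K}$ is the expected regret relative to the best arm in hindsight.

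The \emph{memory} of an algorithm is the largest size of the state it carries from one round to the next. A \emph{word} holds one arm or $O(\log T)$ bits. The algorithm knows $T$. It may use fresh randomness in each round, but it cannot revisit randomness that it has not stored. Throughout, $\Lambda=\lceil\log_2(4T)\rceil$, and $C$ denotes a universal constant that may change from line to line.

\section{Algorithms}\label{sec:alg}

Our basic component is a \emph{booster}. Besides the arms, it can play a \emph{baseline} action, whose mean rewards $b_1,b_2,\ldots\in[0,1]$ are unknown and fixed in advance. Its aim is to earn a constant fraction of the advantage that good arms have over the baseline. Write $x_t(a)=(r_t(a)-b_t)/2$, so that $|x_t(a)|\leq 1/2$.

A \emph{test} of arm $a$ takes one round and returns a sign $\sigma$. With probability $1/4$ it plays $a$ and returns $2Y_t-1$. With probability $1/4$ it plays the baseline and returns $1-2Y_t$. Otherwise it plays the baseline and returns a fair sign. Thus
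\begin{equation}\label{eq:test}
\E[\sigma]=x_t(a)\qquad\text{and}\qquad \E[Y_t-b_t]=\tfrac12\E[\sigma].
\end{equation}

The booster takes a parameter $\epsilon$, where $1/\epsilon$ is an integer in $[16,T]$, and sets
\[
U=\frac{2\Lambda}{\epsilon},\quad Z=\Lambda^2U,\quad N=4\Lambda^2Z,\quad \eta=\frac1{128N},
\]
\[
\pi=\frac1{128\Lambda^3},\quad S=768\Lambda^5,\quad \rho=\frac1{16S},\quad F=12288\Lambda^6 .
\]
It maintains two lists, both initially empty. The \emph{nursery} contains \emph{families}, each with an arm, a type and an integer size. The \emph{pool} contains \emph{members} in order of arrival, each with an arm, a type, an integer wealth $w$ and an integer score $v$. The \emph{rank} of a member is $\lfloor\log_2w\rfloor$. The baseline also has a score $v_0$, initially $0$. Each round proceeds as follows.
\begin{enumerate}
\item Exactly one of the following takes place.
\begin{enumerate}
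\item With probability $\epsilon$, play the baseline and found a family of size $1$ with an arm drawn from $\mu$. Its type is \emph{pilot} with probability $1/2$, \emph{sentinel} with probability $\pi/2$, and \emph{plain} otherwise.
\item For each family, with probability $\eta$ times its size, test its arm and add the outcome to its size.
\item For each member, with probability $\rho$, test its arm and add the outcome to its wealth and to its score $v$. Then replace $v_0$ by $\max\{v_0,v-U\}$.
\item With probability $1/4$, choose among the members and the baseline with probabilities proportional to $\exp(\epsilon\cdot\text{score})$, and play the choice.
\item With the remaining probability, play the baseline.
\end{enumerate}
\item A family of size $Z$ is \emph{promoted}. It leaves the nursery and, unless it is a pilot, joins the pool with its arm and type, wealth $3U$ and score $v_0-U$.
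\item If the pilots have total size at least $N$, \emph{harvest}: independently replace the size $z$ of every family by a $\mathrm{Binomial}(z,1/2)$ variable. Every $\Lambda$th harvest is instead a \emph{reset}, which sets all sizes to $0$.
\item Delete families of size $0$ and members of wealth $0$. Then delete every member whose rank is at most that of some younger sentinel member.
\item If the nursery has total size above $8N$ or more than $F$ families, or if the pool has more than $S$ members, \emph{abort}: freeze the state and play the baseline from then on.
\end{enumerate}
Step 5 ensures that the probabilities in step 1 are well defined and that the memory is $O(\Lambda^6)$ words.

{\bf A non-interference property:} Until an abort, only pilots decide when to harvest, and only sentinels displace other members. Plain families and members are governed by these decisions but have no effect on them. We can therefore fix all the decisions, including future ones, and then ask whether a plain family with a good arm is promoted at a favorable time. Since types are random, the pilots and sentinels are representative enough to keep both lists short.

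Our second algorithm, the \emph{cascade}, stacks boosters. Let $\gamma=2^{-20}$, and fix a parameter $\epsilon\in[32/T,1]$. Let $L$ be the least positive integer with $(1-\gamma)^{L/2}\leq\epsilon$, and put $\kappa_k=(1-\gamma)^{(L-k)/2}$ for $0\le k\le L$. Level $0$ always plays one arm, drawn from $\mu$ at the start. For $1\leq k\leq L$, level $k$ is a booster with parameter $\epsilon_k=1/(16\lceil\kappa_k/\epsilon\rceil)$. Each round proceeds as follows.
\begin{enumerate}
\item Independently draw a level $k\in\{1,\ldots,L\}$ with probability $q_k=\kappa_k^2/\sum_{l=1}^L\kappa_l^2$.
\item Run one round of level $k$. If it plays its baseline, draw the action that level $k-1$ would play from its current state, recursing if necessary. Only the state of level $k$ is updated.
\end{enumerate}

The cascade is designed for small $\delta$. When $1/\delta$ is polylogarithmic we use a third algorithm, \emph{ordered INF}. It is a version of the INF algorithm of \cite{audibert} that favors some arms over others, in the spirit of \cite{pareto}.
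\begin{enumerate}
\item Draw arms $a_1,\ldots,a_d$ independently from $\mu$, where $d=\lceil\ln (T)/\delta\rceil$. Put
\[
\lambda_j=\frac{1}{(1+\delta j)\sqrt T},\qquad c_j=(1+\delta j)^4\sqrt{T/\delta},\qquad
\Phi(p)=\sum_{j=1}^d\Big(c_jp_j-\frac{2\sqrt{p_j}}{\lambda_j}\Big).
\]
\item In round $t$, let $p_t$ minimize $\Phi(p)+\sum_{s<t}\langle p,\hat\ell_s\rangle$ over the simplex. Draw $j\sim p_t$ and play $a_j$.
\item Round $1/p_{t,j}$ without bias to an adjacent integer $\zeta_t$. Set $\hat\ell_{t,j}=(1-Y_t)\zeta_t$, and set the other coordinates of $\hat\ell_t$ to $0$. If the sum of all estimates so far exceeds $dT^2$, discard them and play $a_1$ from then on.
\end{enumerate}

\section{Example: One Good Arm}

An informal calculation, which is not used in the proofs, explains why the nursery avoids a logarithmic loss. Suppose that one of $K$ arms has $x_t(a)=x>0$ over a long stretch of time, and ignore harvests. Observed at its tests, the size of a family with this arm is a random walk with drift $x$, started at $1$. It reaches $Z$ before $0$ with probability at least $2x/(1+x)\geq x$. Such families are founded at rate $\epsilon/K$. We therefore expect a promotion once the arm has accumulated an advantage of order $K/\epsilon$, whatever the value of $x$.

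The outcomes of any one family sum to at least $-1$. By \eqref{eq:test}, the whole search costs at most $\epsilon T/2$ relative to the baseline. The two terms balance at order $\sqrt{KT}$. Running one search of this cost for each dyadic value of $x$ would multiply the second term by a logarithm.

Abandoning an arm as soon as it disappoints is a classical device for infinitely-armed bandits \cite{berry}. The work in our setting is to show that the calculation survives when advantages oscillate, when many arms compete for space, and when the baseline is itself being learned.

\section{A General Regret Bound}

This section states guarantees for the booster and the cascade. Neither algorithm needs to know $\delta$. All proofs appear in the appendix.

\subsection{The Gain of a Booster}

If a booster is run for $n$ rounds, its expected gain over the baseline is $\Gain=\E\sum_{t=1}^n(Y_t-b_t)$.

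\begin{thm}\label{thm:booster}
Let $n\leq T$, $\delta\in(0,1]$ and $D\in\mathbb R$. If $\mu\big(a:\sum_{t=1}^n(r_t(a)-b_t)\geq D\big)\geq\delta$, then the booster with parameter $\epsilon$ satisfies
\[
\Gain\ \geq\ \gamma D-C\Big(\epsilon n+\frac{1/\delta+\Lambda^6}{\epsilon}\Big).
\]
\end{thm}

Two features of this bound matter. The fraction $\gamma$ is a constant, and the logarithms are added to $1/\delta$ instead of multiplying it. The proof charges each way of losing a good arm to a comparable profit. A harvest can remove a good family, but harvests occur only when the nursery has accumulated a large total size. A sentinel can displace a good member, but only by being about as wealthy.

\subsection{General Regret Bound}

Each level of the cascade removes a fraction $\gamma$ of the regret of the level below. Lower levels receive fewer rounds and so learn less accurately. Their regret grows like $q_k^{-1/2}$, while they are played with probability $q_k$, and the contributions form a geometric series.

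\begin{thm}\label{thm:cascade}
The cascade with parameter $\epsilon\in[32/T,1]$ stores $O(\Lambda^7)$ words. Simultaneously for all $\delta\in(0,1]$, it satisfies
\[
\Reg_\delta\ \leq\ C\Big(\epsilon T+\frac{1/\delta+\Lambda^6}{\epsilon}\Big).
\]
\end{thm}

\subsection{Connections to Population Dynamics}

Kendall \cite{kendall} showed that family sizes in a linear birth-and-death process with immigration follow a logarithmic series. In particular, the expected number of families of size $z$ is at most a constant multiple of $1/z$. Lemma \ref{lem:nursery} shows that a bound of this form holds in the nursery for any prescribed harvest times, however the adversary varies the birth rates over time and across arms. A polynomially large population is therefore made up of polylogarithmically many families, and the memory depends only on the latter count.

\section{Minimax Regret with Finitely or Infinitely Many Arms}

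The term $\Lambda^6$ in Theorem \ref{thm:cascade} is harmless when $1/\delta\geq\Lambda^6$. Otherwise there is room to store a sample that contains a good arm with high probability. Treating the sampled arms symmetrically would cost a factor $\sqrt{\log T}$. Ordered INF instead competes with the first good arm in the sample, whose index is geometric. Russo, Tse and Van Roy \cite{russo} use this benchmark in a Bayesian analysis of infinitely-armed bandits.

\begin{thm}\label{thm:inf}
For $T\geq2$ and $\delta\in[1/T,1]$, ordered INF stores $O(\Lambda/\delta)$ words and satisfies $\Reg_\delta\leq173\sqrt{T/\delta}$.
\end{thm}

Together, the last two theorems give our main result.

\begin{thm}\label{thm:main}
For every $T\geq 2$ and $\delta\in(0,1]$, there is an algorithm storing $O(\log^7T)$ words such that, for every $\mu$ and every sequence $r_1,\ldots,r_T$,
\[
\Reg_\delta\ \leq\ C\sqrt{T/\delta}.
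\]
In particular, for $K\leq T$ arms, expected regret $C\sqrt{KT}$ relative to the best arm is attainable with $O(\log^8T)$ bits of memory.
\end{thm}

The regret bound cannot be improved by more than a constant factor, even with unlimited memory. For $K\geq2$, every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ on some reward sequence \cite[Theorem 5.1]{auer}. Taking $K=\lfloor1/\delta\rfloor$ shows that the minimax value of $\Reg_\delta$ is $\Theta(\min\{T,\sqrt{T/\delta}\})$ for all $\delta\leq1/2$, with or without the memory constraint.

\section{Conclusion}

Against an oblivious adversary, restricting a bandit learner to polylogarithmic memory changes its minimax expected regret by at most a universal constant factor. This holds for the best of $K$ arms and for any quantile $\delta\le 1/2$ of an arbitrary population of arms. Our constant is very large, and we have not tried to reduce the exponent $7$. It would be interesting to know whether small memory changes the leading constant, and how little memory suffices for the exact order.

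\appendix

\section{Proof of Theorem \ref{thm:booster}: The Gain of a Booster}

Put $\Theta=U/\rho$. Since $T\geq16$, we have $\Lambda\geq6$. The parameters satisfy
\begin{equation}\label{eq:param}
\pi\Theta=96Z,\qquad \Theta=3072\Lambda N=\frac{24576\Lambda^6}{\epsilon},\qquad 8\eta\le\epsilon,\qquad e^{-\epsilon U}\leq\frac1{16T^2}.
\end{equation}
We often use the inequality $e^y\leq1+y+y^2$ for $|y|\leq1$.

The state of the booster is a time-inhomogeneous Markov chain, in which a test of $a$ in round $t$ returns $\pm1$ with probabilities $(1\pm x_t(a))/2$. To bound the probability of an event concerning this chain, we may generate the chain in any convenient way.

We first express the gain through a few counters, and then show that an abort is unlikely. The rest of the proof shows that the counters are large when $D$ is large.

\subsection{Accounting for the Gain}

Let $P$ be the number of promotions, $Q$ the number of sentinels that join the pool, and $H$ the number of harvests, including resets. Write $w_c(t)$ for the wealth of member $c$ after round $t$. A \emph{chain} is a sequence $(c_1,t_1),\ldots,(c_l,t_l)$ in which each $c_i$ joins the pool after round $t_{i-1}$ and is a member at the end of round $t_i$. Here $t_0=0$, and the empty chain is allowed. Define
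\[
V=\max_{\text{chains}}\ \sum_{i=1}^l\big(w_{c_i}(t_i)-5U\big)\geq0,
\qquad
\Xi=\frac{4V}{U}+20Q+\frac{2H}{\Lambda}.
\]

\begin{lemma}\label{lem:account}
$\Gain\geq2^{-15}\,\Theta\,\E[\Xi]-\epsilon n-\Theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:test}, the expected gain from tests is half the expected sum of their outcomes.

In the nursery, the sum of the outcomes plus the number of families founded is at least $ZP$ plus the total size removed by harvests. Each harvest removes at least $N/2$ in conditional expectation. So step 1(b) gains at least $\frac12(Z\,\E P+\frac N2\E H-\epsilon n)$.

In the pool, the outcomes of each member sum to at least $-3U$. So step 1(c) gains at least $-\frac32U\,\E P\geq-\frac Z4\E P$.

Step 1(d) is a variant of fixed share \cite{herbster}. The score $v_0$ never decreases, and it is always at least the score of any member minus $U$. If $c$ joined in round $s$ and is a member after round $t$, it follows that $v_0(t)\geq v_0(s)+w_c(t)-5U$. Hence $v_0(n)\geq V$.

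Let $\Psi$ be the sum of $\exp(\epsilon\cdot\text{score})$ over the members and the baseline, so that initially $\Psi=1$. Let $p_t(c)$ be the share of member $c$ in $\Psi$ at the start of round $t$. A test of $c$ with outcome $\sigma$ multiplies $\Psi$ by
\[
1+p_t(c)(e^{\epsilon\sigma}-1)\leq\exp\big(\epsilon\,p_t(c)(\sigma+\epsilon)\big).
\]
An increase of $v_0$ or the arrival of a member multiplies $\Psi$ by at most $1+e^{-\epsilon U}$, and at most one of these occurs per round. Deletions decrease $\Psi$. Since $\epsilon V\leq\ln\Psi$ at the end and $Te^{-\epsilon U}/\epsilon\leq1$, we obtain
\[
\E V\leq\rho\,\E\sum_t\sum_cp_t(c)\,x_t(a_c)+\rho\epsilon n+1 ,
\]
where $a_c$ is the arm of $c$ and $t$ ranges over the rounds up to any abort. The gain from step 1(d) is $\frac12\E\sum_t\sum_cp_t(c)x_t(a_c)$, which is therefore at least $(\E V-1)/(2\rho)-\epsilon n/2$.

The other steps gain nothing. Adding the three bounds gives
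\[
\Gain\geq\frac Z4\E P+\frac N4\E H+\frac{\E V}{2\rho}-\epsilon n-\Theta .
\]
The distinction between sentinel and plain has no effect before promotion, so it may be drawn at that time. This gives $\E Q\leq\pi\E P$. By \eqref{eq:param},
\[
\Theta\,\E[\Xi]\leq\frac{4\E V}{\rho}+1920Z\,\E P+6144N\,\E H ,
\]
and comparing coefficients proves the lemma.
\end{proof}

\subsection{Aborts Are Unlikely}

\begin{lemma}\label{lem:nursery}
The probability that the booster aborts because of a limit on the nursery is at most $1/100$.
\end{lemma}

\begin{proof}
The total size of the pilots grows by at most one per round. Every round that ends with this total at least $N$ contains a harvest, and any $\Lambda$ consecutive harvests include a reset. The total is therefore always at most $N+\Lambda\leq2N$.

Suppose such an abort occurs in round $t$. Let $s<t$ be the round of the last reset, with $s=0$ if there was none, and let $\mathcal H$ be the set of harvest rounds in $(s,t]$. Since $|\mathcal H|<\Lambda$, there are at most $(T+1)^{\Lambda+1}\leq2^{2\Lambda^2}$ possible triples $(s,t,\mathcal H)$.

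Fix one triple. Consider an auxiliary nursery that is empty after round $s$, is harvested without resets exactly in the rounds of $\mathcal H$, and stops when a round ends with total size above $8N$. Drive it by the same randomness as the real nursery. If the abort occurs with this triple, the two nurseries agree throughout $(s,t]$. The auxiliary nursery then reaches the end of round $t$ in one of two conditions.

\emph{Case 1: its total size is $W>8N$, and its pilots have total size at most $2N$.} Types play no role in the auxiliary nursery. Given the sizes, each family is independently a pilot with probability $1/2$. The squared sizes sum to at most $ZW$, so Hoeffding's inequality bounds the conditional probability of this case by
\[
\exp\Big(-\frac{2(W/4)^2}{ZW}\Big)\leq e^{-N/Z}=e^{-4\Lambda^2}.
\]

\emph{Case 2: its total size is at most $8N$, and it has more than $F$ families.} From now on, regard a stopped nursery as having no families. Let $M=4\epsilon/\eta=4096\Lambda^5$. For sizes $z_1,\ldots,z_k\geq1$, consider the measure on $\A^k$ that counts the expected number of ordered $k$-tuples of distinct families with these sizes and with arms in a given set. We claim that at all times, and for all $k$, this measure has density at most
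\[
f=\prod_{i=1}^k\frac M{z_i}
\]
with respect to $\mu^{\otimes k}$. This is true initially.

Consider step 1 of a round $u$. We may assume $\sum_iz_i\leq8N+1$, since otherwise the density is zero. Write $x_i=x_u(a_i)$ for arms $a_1,\ldots,a_k$. A tuple with the given sizes and arms arises in one of the following ways.
\begin{itemize}
\item It was present, and none of its families was tested. This contributes at most $f\cdot(1-\eta\sum_iz_i)$.
\item Family $i$ fell from size $z_i+1$. This contributes at most $f\frac{z_i}{z_i+1}\cdot\eta(z_i+1)\frac{1-x_i}2=f\eta z_i\frac{1-x_i}2$.
\item We have $z_i\geq2$, and family $i$ rose from size $z_i-1$. In the same way, this contributes at most $f\eta z_i\frac{1+x_i}2$.
\item We have $z_i=1$, and family $i$ was just founded. This contributes at most $\epsilon f/M=f\eta/4\leq f\eta z_i\frac{1+x_i}2$.
\end{itemize}
The contributions sum to at most $f$. Promotion and stopping only remove tuples. A harvest acts independently on each family, and it preserves the bound because
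\[
\sum_{y\geq z}\frac My\binom yz2^{-y}=\frac Mz\sum_{y\geq z}\binom{y-1}{z-1}2^{-y}=\frac Mz .
\]
This proves the claim.

Sizes are at most $T$, and $\sum_{z\leq T}1/z\leq\Lambda$. The expected number of ordered $k$-tuples of families is thus at most $(M\Lambda)^k$. Take $k=4\Lambda^2\leq M\Lambda$. If there are more than $F=3M\Lambda$ families, there are at least $(2M\Lambda)^k$ tuples. Case 2 therefore has probability at most $2^{-4\Lambda^2}$.

A union bound over the triples gives $2^{1-2\Lambda^2}\leq1/100$.
\end{proof}

\begin{lemma}\label{lem:pool}
The probability that the booster aborts because of the limit on the pool is at most $1/100$.
\end{lemma}

\begin{proof}
Generate step 1(c) by reserving $S$ fixed events of probability $\rho$ in each round, the $i$th of which tests the $i$th youngest member if there is one. Determine the outcome by comparing a uniform variable for that round with $(1+x_t(a))/2$. With this convention the process can be continued even if the pool exceeds its limit.

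Condition on all randomness except the coins that decide whether a non-pilot is a sentinel. This fixes the nursery, and with it the arms and arrival times of the members. The coins remain independent, and each gives a sentinel with probability $\pi$. By induction from the youngest member, the entire history of a member is determined by the coins of those younger than it.

Fix a round $t$ and a rank $j$, and reveal the coins from youngest to oldest. Whether a member is present with rank $j$ at the end of round $t$ is known before its own coin is revealed. If more than $k=3\Lambda/\pi$ members have this property, then by step 4 the youngest $k$ of them are all plain. This has probability at most $(1-\pi)^k\leq e^{-3\Lambda}$.

Wealth is at most $3U+T\leq(6\Lambda+1)T<2^{2\Lambda}$, so there are at most $2\Lambda$ ranks. Since $S=2\Lambda k$, the pool exceeds its limit with probability at most $2\Lambda Te^{-3\Lambda}\leq1/100$.
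\end{proof}

\subsection{Favorable Times for a Good Arm}

Until the end of the proof of Lemma \ref{lem:large}, assume that
\begin{equation}\label{eq:large}
D\ \geq\ D_0:=8\epsilon n+90\Theta+\frac{2^{14}}{\epsilon\delta}.
\end{equation}
Call $a$ \emph{good} if $\sum_{t\leq n}(r_t(a)-b_t)\geq D$. Let $m=\lfloor D/(9\Theta)\rfloor$, so that $m\geq10$ and $m\Theta\geq D/10$. For a good arm $a$, put
\[
X_a(t)=\sum_{s\leq t}\big(x_s(a)-2\epsilon\big).
\]
Then $X_a(n)\geq D/4>2m\Theta$.

For $j\geq0$, let $\alpha_j$ be the last $t\in\{0,\ldots,n\}$ with $X_a(t)\leq j\Theta$. For $t>\alpha_0$, let $\iota(t)=\max\{j:\alpha_j<t\}$. For $0\leq j<m$, let $\beta_j$ be the first $t>\alpha_j$ with $X_a(t)\geq(j+\frac12)\Theta$, and call $J_j=(\alpha_j,\beta_j]$ the $j$th \emph{ladder interval} of $a$. All of these depend on $a$, and none is random. We have $\iota(n)\geq2m$, and
\begin{equation}\label{eq:ladder}
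X_a(\beta_j)-X_a(\alpha_j)\geq\frac\Theta2,\qquad X_a(s)\leq(j+1)\Theta\ \text{ for }s\in J_j,\qquad X_a(t)>\iota(t)\Theta .
\end{equation}
The middle inequality gives $\beta_j\leq\alpha_{j+1}$, so the ladder intervals of an arm are disjoint.

We now generate the chain in a way that reflects the non-interference property. Each round first draws a \emph{sector}, independently of everything else. There are sectors for founding and testing plain families (probability $1/8$), for founding and testing other families ($1/8$), for testing sentinel members ($1/16$), for testing plain members ($1/16$), and for everything else. Within its sector, each event of step 1 is given its required probability divided by that of the sector, and any remaining probability goes to step 1(e). The limits in step 5 make this possible.

The pilot and sentinel families, together with the sentinel members and their wealths, form the \emph{control system}. Drive it by the sectors and by its own independent randomness, and let it run until it violates a limit of step 5 by itself. Let $\G$ be the $\sigma$-field generated by all the sectors and this randomness. Drive the plain families by further independent randomness, harvest them when the control system dictates, and stop them if their own total size exceeds $8N$ at the end of a round. If the booster never aborts, neither system stops, and both agree with the booster throughout.

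Let $\xi_t$ indicate that round $t$ falls in the sector of the plain families. Given $\G$, in a round with $\xi_t=1$, a plain family of size $z$ is tested with probability $8\eta z$, and a plain family is founded with probability $4\epsilon(1-\pi)\geq2\epsilon$.

Call $J_j$ \emph{threatened} if, in the control system, some sentinel joins the pool after round $\alpha_j$ and is a member at the end of some round $t$ with wealth
\begin{equation}\label{eq:threat}
w(t)>\tfrac12\big(\iota(t)-j+1\big)U .
\end{equation}
Call $J_j$ \emph{spoiled} if it is threatened or contains a reset. These properties are determined by $\G$.

\begin{lemma}\label{lem:spoiled}
If the booster never aborts, then each good arm has at most $\Xi/2$ spoiled ladder intervals.
\end{lemma}

\begin{proof}
At most $H/\Lambda$ of the intervals contain a reset. Let $j_1$ be the smallest threatened index, and let a sentinel $c_1$ and a round $t_1$ witness \eqref{eq:threat}. Given $t_i$, let $j_{i+1}$ be the smallest threatened index above $\iota(t_i)$, with witness $(c_{i+1},t_{i+1})$. Continue as long as possible.

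Since $\alpha_{j_{i+1}}\geq t_i$, the witnesses form a chain of distinct sentinels. Every threatened index lies in one of the ranges $[j_i,\iota(t_i)]$. The number of threatened indices is therefore at most
\[
\sum_i\big(\iota(t_i)-j_i+1\big)\leq\frac2U\sum_iw_{c_i}(t_i)\leq\frac{2V}U+10Q .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:survive}
Outside an event of probability at most $1/100$, the following holds. If the booster never aborts, and a plain family with a good arm is promoted during an unspoiled ladder interval of that arm, then $\Xi\geq m$.
\end{lemma}

\begin{proof}
Consider a member with arm $a$ that joins in round $s$. In each later round $t$, the change $\Delta$ in its wealth satisfies $\E[e^{-\epsilon\Delta}\mid\text{past}]\leq\exp(-\epsilon\rho(x_t(a)-\epsilon))$. Here we condition only on the past, and not on $\G$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\epsilon U}$,
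\begin{equation}\label{eq:accurate}
w(t)\geq2U+\rho\sum_{s<u\leq t}\big(x_u(a)-\epsilon\big)
\end{equation}
for all $t\geq s$, up to and including the round of its deletion or of an abort. At most one member joins per round, so \eqref{eq:accurate} holds for all members with probability at least $1-1/(16T)$.

Suppose it does, and let $s\in J_j$, where $J_j$ is an unspoiled ladder interval of $a$. By \eqref{eq:ladder} and $\rho\Theta=U$,
\[
w(t)\geq2U+\rho\big(X_a(t)-X_a(s)\big)\geq\big(\iota(t)-j+1\big)U\geq U .
\]
So the wealth of the member never reaches $0$. If it were displaced in round $t$, then the youngest sentinel of at least its rank would remain a member at the end of that round. This sentinel would have joined after round $s>\alpha_j$, and its wealth would exceed $w(t)/2$. Then $J_j$ would be threatened, a contradiction.

The member therefore stays until round $n$, when its wealth is at least $(m+2)U$. This gives $V\geq(m-3)U$ and $\Xi\geq m$.
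\end{proof}

\subsection{A Good Arm Is Promoted at a Favorable Time}

Call a good arm $a$ \emph{typical} if each of its ladder intervals $J$ satisfies
\begin{equation}\label{eq:typical}
\sum_{t\in J}\xi_t\big(x_t(a)-8\eta\big)\geq\frac{\Theta}{32}.
\end{equation}
The $\xi_t$ are independent with mean $1/8$, so $\E e^{-\epsilon\xi_tg}\leq\exp(-\epsilon(g-\epsilon)/8)$ for $|g|\leq1$. With probability at least $1-e^{-\epsilon U}$, the left side of \eqref{eq:typical} is therefore at least
\[
\frac18\sum_{t\in J}\big(x_t(a)-2\epsilon\big)-U\geq\frac\Theta{16}-U\geq\frac\Theta{32}.
\]
Since $m\leq T$, each good arm is typical with probability at least $1-1/(16T)$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:many}
\Prob\big(\mu(\text{typical arms})\geq\delta/2\big)\geq1-\frac1{8T}\geq\frac{99}{100}.
\end{equation}

An unspoiled ladder interval of a typical arm will be called \emph{usable}. Let $\bar m$ be the integral with respect to $\mu$ of the number of usable intervals of an arm. It is $\G$-measurable. The next lemma shows that one search covers all time scales, since its bound does not involve the lengths of the intervals.

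\begin{lemma}\label{lem:promote}
Let $E$ be the event that the plain families are never stopped and that none of them is promoted during a usable interval of its arm. Then
\[
\Prob(E\mid\G)\leq\exp\Big(1-\frac{\epsilon\,\bar m\,\Theta}{64}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\G$ throughout. For each usable interval $J=(\alpha,\beta]$ of an arm $a$, define numbers $\theta_t$ and $\theta'_t$ backward in time. Start from $\theta_\beta=1/T$. For $t\in J$, let $\theta'_t=\theta_t/4$ if round $t$ contains a harvest, let $\theta'_t=\theta_t$ otherwise, and set
\begin{equation}\label{eq:backward}
\theta_{t-1}=\theta'_t\Big(1+8\eta\,\xi_t\big(x_t(a)-\theta'_t\big)\Big).
\end{equation}
Since $|x_t(a)|\leq1/2$ and $8\eta\leq1/2$, induction shows that all these numbers lie in $(0,1/2]$.

The interval contains no reset, so it contains fewer than $\Lambda$ harvests. Taking logarithms in \eqref{eq:backward} and using $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$, we find
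\[
0\geq\ln\theta_\alpha\geq-\ln T-\Lambda\ln4+8\eta\sum_{t\in J}\xi_t\big(x_t(a)-8\eta-\theta'_t\big).
\]
By \eqref{eq:typical} and \eqref{eq:param},
\begin{equation}\label{eq:mass}
\sum_{t\in J}\xi_t\theta'_t\geq\frac\Theta{32}-\frac{3\Lambda}{8\eta}=\frac\Theta{32}-48\Lambda N=\frac\Theta{64}.
\end{equation}
Write $\theta'_t(a)$ for this value when $t$ lies in a usable interval of $a$, and put $\theta'_t(a)=0$ otherwise.

Say that a plain family $c$ is \emph{watched} if it is founded during a usable interval $(\alpha_c,\beta_c]$ of its arm. Let $\theta^c$ be the sequence for that arm and interval, and let $z_c(t)$ be the size of $c$ at the end of round $t$. Define
\[
W_t=\sum_{c}\theta^c_{t\wedge\beta_c}\,z_c(t\wedge\beta_c),
\]
where the sum is over watched families founded by round $t$. Each round adds at most one to the size of at most one family. Hence $W_n=\frac1T\sum_cz_c(\beta_c)\leq1$.

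Let $E_t$ be the event that the conditions defining $E$ hold through round $t$. We claim that
\begin{equation}\label{eq:super}
\E\big[\one_{E_t}e^{-W_t}\mid\G,\text{ rounds before }t\big]\leq\one_{E_{t-1}}e^{-W_{t-1}}\exp\Big(-\epsilon\,\xi_t\int\theta'_t(a)\,\mu(da)\Big).
\end{equation}
Terms with $\beta_c<t$ are the same in $W_t$ and $W_{t-1}$, so consider only the other watched families. None of them is promoted in round $t$ on $E_t$. We may therefore bound the left side by ignoring promotion and replacing $\one_{E_t}$ by $\one_{E_{t-1}}$.

For $\theta\in[0,1]$, a harvest satisfies $\E e^{-\theta\,\mathrm{Binomial}(z,1/2)}=\big(\frac{1+e^{-\theta}}2\big)^z\leq e^{-\theta z/4}$. It thus suffices to bound the expectation of $\exp(-\sum_c\theta'_t(a_c)z_c)$ with the sizes taken just after step 1. If $\xi_t=0$, these sizes are unchanged and \eqref{eq:super} follows. If $\xi_t=1$, at most one test or founding takes place. A test of $a$ satisfies $\E e^{-\theta\sigma}-1\leq-\theta(x_t(a)-\theta)$, and we have $1-e^{-\theta}\geq\theta/2$. Writing $\theta'_c=\theta'_t(a_c)$ and $z_c=z_c(t-1)$, the expectation is at most
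\[
e^{-\sum_c\theta'_cz_c}\Big(1-\sum_c8\eta z_c\,\theta'_c\big(x_t(a_c)-\theta'_c\big)-\epsilon\int\theta'_t(a)\,\mu(da)\Big).
\]
The inequality $1+y\leq e^y$ and the recursion \eqref{eq:backward} now give \eqref{eq:super}.

Finally, iterate \eqref{eq:super} from $W_0=0$ and apply \eqref{eq:mass}:
\[
e^{-1}\,\Prob(E\mid\G)\leq\E\big[\one_{E_n}e^{-W_n}\mid\G\big]\leq\exp\big(-\epsilon\,\bar m\,\Theta/64\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
Under \eqref{eq:large}, $\Prob(\Xi\geq m)\geq1/2$.
\end{lemma}

\begin{proof}
Let $B\in\G$ be the event that the good arms with at least $m/2$ spoiled intervals have positive measure. On $B$, Lemma \ref{lem:spoiled} gives $\Xi\geq m$ unless the booster aborts.

Outside $B$, and on the event in \eqref{eq:many}, we have $\bar m\geq\delta m/4$. Then
\[
\frac{\epsilon\,\bar m\,\Theta}{64}\geq\frac{\epsilon\delta D}{2560}\geq6 ,
\]
so Lemma \ref{lem:promote} gives $\Prob(E\mid\G)\leq e^{-5}\leq1/100$. If $E$ fails and the booster never aborts, then a plain family is promoted during a usable interval of its arm, and Lemma \ref{lem:survive} applies.

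Thus $\Xi<m$ requires one of five exceptional events: those of Lemmas \ref{lem:nursery}, \ref{lem:pool} and \ref{lem:survive}, the failure of the event in \eqref{eq:many}, or the occurrence of $E$ in the case just described. Each has probability at most $1/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:booster}]
If $D\geq D_0$, Lemma \ref{lem:large} gives $\Theta\,\E[\Xi]\geq m\Theta/2\geq D/20$. Lemma \ref{lem:account} then gives $\Gain\geq\gamma D-\epsilon n-\Theta$. If $D<D_0$, Lemma \ref{lem:account} and $\Xi\geq0$ give
\[
\Gain\geq-\epsilon n-\Theta\geq\gamma(D-D_0)-\epsilon n-\Theta .
\]
In both cases the theorem follows from $\Theta=24576\Lambda^6/\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:cascade}: Regret of the Cascade}

For $k\geq1$ we have $\epsilon\leq\kappa_k\leq1$, and so
\begin{equation}\label{eq:levels}
\frac{\epsilon}{32\kappa_k}\leq\epsilon_k\leq\frac{\epsilon}{16\kappa_k},\qquad\gamma\kappa_k^2\leq q_k\leq\kappa_k^2 .
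\end{equation}
In particular $1/\epsilon_k$ is an integer in $[16,T]$. There are $L=O(\log T)$ levels of $O(\Lambda^6)$ words each, which proves the memory bound.

Let $b^k_t$ be the mean reward of the action that level $k$ would play in round $t$, given the states at the start of that round. Put $R_k=R^*_\delta-\E\sum_tb^k_t$. The level drawn in round $t$ is independent of these states, so $\Reg_\delta=\sum_{k=1}^Lq_kR_k$.

Fix $k\geq1$, and let $\mathcal T$ be the set of rounds assigned to level $k$. Condition on the assignment of all rounds, on the arm of level $0$, and on the randomness used in rounds assigned to levels below $k$. This fixes the whole sequence $b^{k-1}_t$, because those levels are updated only in their own rounds. The randomness used in the rounds of $\mathcal T$ remains fresh. Level $k$ is therefore a booster that runs for $|\mathcal T|$ rounds against fixed rewards and a fixed baseline.

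Let $A=\{a:\sum_tr_t(a)\geq R^*_\delta\}$, so that $\mu(A)\geq\delta$, and define
\[
\Delta=\frac1{\mu(A)}\int_A\Big|\sum_{t=1}^T\big(\one\{t\in\mathcal T\}-q_k\big)r_t(a)\Big|\,\mu(da).
\]
The inner sum has mean zero and variance at most $q_kT$, so $\E\Delta\leq\sqrt{q_kT}$. By Markov's inequality, its absolute value is at most $2\Delta$ on at least half of $A$. Theorem \ref{thm:booster} thus applies conditionally, with $\delta/2$ in place of $\delta$ and with
\[
D=q_kR^*_\delta-2\Delta-\sum_{t\in\mathcal T}b^{k-1}_t .
\]
Now remove the conditioning. The expected gain of level $k$ is $q_k(R_{k-1}-R_k)$, while $\E D\geq q_kR_{k-1}-2\sqrt{q_kT}$ and $\E|\mathcal T|=q_kT$. Dividing by $q_k$ gives
\[
R_k\leq(1-\gamma)R_{k-1}+2\sqrt{T/q_k}+C\Big(\epsilon_kT+\frac{2/\delta+\Lambda^6}{q_k\epsilon_k}\Big).
\]
Let $\bar R=\epsilon T+(1/\delta+\Lambda^6)/\epsilon$, which is at least $\sqrt T$. Multiply by $\kappa_k$, and use \eqref{eq:levels} together with $\kappa_{k-1}=\sqrt{1-\gamma}\,\kappa_k$. This yields
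\[
\kappa_kR_k\leq\sqrt{1-\gamma}\ \kappa_{k-1}R_{k-1}+C\bar R .
\]
Since $\kappa_0R_0\leq\epsilon T\leq\bar R$ and $\gamma$ is a universal constant, $\kappa_kR_k\leq C\bar R$ for every $k$. Therefore
\[
\Reg_\delta=\sum_{k=1}^Lq_kR_k\leq C\bar R\sum_{k=1}^L\kappa_k\leq\frac{C\bar R}{1-\sqrt{1-\gamma}},
\]
which proves the theorem. \qed

\section{Proof of Theorem \ref{thm:inf}: Regret of Ordered INF}

The state consists of $d$ arms and $d$ integers bounded by $dT^2$, which proves the memory bound.

First ignore the stopping rule in step 3, and condition on the sampled arms. The vectors $p_t$ have positive coordinates. Given the past, the estimate $\hat\ell_{t,j}$ has mean $1-r_t(a_j)$ and second moment at most $2/p_{t,j}$. The standard bound for follow the regularized leader \cite[Chapter 28]{book} states that, for each vertex $e_i$ of the simplex,
\[
\sum_t\langle p_t-e_i,\hat\ell_t\rangle\leq\Phi(e_i)-\min_p\Phi(p)+\sum_t\Big(\langle p_t-p_{t+1},\hat\ell_t\rangle-D_\Phi(p_{t+1},p_t)\Big).
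\]
Here the Bregman divergence is $D_\Phi(p',p)=\sum_j(\sqrt{p'_j}-\sqrt{p_j})^2/(\lambda_j\sqrt{p_j})$.

We have $p_j-p'_j\leq2\sqrt{p_j}(\sqrt{p_j}-\sqrt{p'_j})$ and $\hat\ell_t\geq0$. Maximizing a quadratic in each coordinate bounds the $t$th term of the last sum by $\sum_j\lambda_jp_{t,j}^{3/2}\hat\ell_{t,j}^2$. Since $\sum_{j\geq1}(1+\delta j)^{-2}\leq1/\delta$, its conditional expectation is at most
\[
2\sum_j\lambda_j\sqrt{p_{t,j}}\leq2\Big(\sum_j\lambda_j^2\Big)^{1/2}\leq\frac2{\sqrt{\delta T}} .
\]
Moreover $\Phi(e_i)\leq c_i$ and $-\min_p\Phi(p)\leq\sum_j1/(\lambda_j^2c_j)\leq\sqrt{T/\delta}$. The expected regret relative to $a_i$ is therefore at most
\[
\big((1+\delta i)^4+3\big)\sqrt{T/\delta}.
\]

Extend the sample to an infinite sequence, and let $\tau$ be the first index with $\sum_tr_t(a_\tau)\geq R^*_\delta$. Then $\Prob(\tau>j)\leq e^{-\delta j}$. It follows that $1+\delta\tau$ is stochastically dominated by $2$ plus a standard exponential variable, and so $\E(1+\delta\tau)^4\leq168$. The event $\tau>d$ has probability at most $1/T$ and contributes at most $1$ to the regret.

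Finally, the sum of all estimates has expectation at most $dT$. The stopping rule is thus triggered with probability at most $1/T$, and it also contributes at most $1$. Altogether, $\Reg_\delta\leq171\sqrt{T/\delta}+2\leq173\sqrt{T/\delta}$. \qed

\section{Proof of Theorem \ref{thm:main}: Minimax Regret}

If $\delta T\leq1$ or $T<1024$, every algorithm has $\Reg_\delta\leq T\leq32\sqrt{T/\delta}$, so it suffices to play a single arm. Assume that neither condition holds.

If $1/\delta<\Lambda^6$, use ordered INF. By Theorem \ref{thm:inf}, it has the required regret and stores $O(\Lambda^7)$ words.

If $1/\delta\geq\Lambda^6$, use the cascade with $\epsilon=(\delta T)^{-1/2}$, which lies in $[32/T,1]$. By Theorem \ref{thm:cascade}, it stores $O(\Lambda^7)$ words and has regret at most $C(\epsilon T+2/(\epsilon\delta))=3C\sqrt{T/\delta}$.

For $K\leq T$ arms, take $\mu$ uniform and $\delta=1/K$. An arm then occupies $O(\log T)$ bits, so the memory is $O(\log^8T)$ bits. \qed

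\end{document}
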